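\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}

\title{A Short Proof of the Constant Gap for PAM Signaling and Treating
Interference as Noise on the Scalar Gaussian Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Shao and Qiu showed that superimposed pulse amplitude modulation (PAM),
decoded by treating interference as noise, comes within a constant gap of
the whole capacity region of the two-user real scalar Gaussian broadcast
channel. We give a short proof of their theorem from elementary entropy
inequalities. For a target rate pair $(R_1,R_2)$, user $k$ is given
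$\lfloor 2^{R_k}\rfloor$ constellation points, and one uniform random
variable added to the channel output yields the same rate bound for both
users. The gap analysis needs no minimum distance lemma, no division into
power allocation regimes, and no time sharing. It gives a gap below $1.18$
bits per user per real channel use, in place of $2.960$ and $4.160$ bits
for the strong and the weak user. The argument and the constant carry
over to any number of users.
\end{abstract}

\begin{IEEEkeywords}
Gaussian broadcast channel, pulse amplitude modulation, treating
interference as noise, constant gap.
\end{IEEEkeywords}

\section{Introduction}

The Gaussian broadcast channel (GBC) is the basic model of a downlink in
which several users share one frequency band. Its capacity region is
attained by superimposing Gaussian codewords and letting the stronger
receiver decode and cancel the message of the weaker
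one~\cite{Cover1972,Bergmans1974}. Deployed transmitters, however, use
finite constellations such as pulse amplitude modulation (PAM), and a
receiver is simpler if it decodes only its own message, treating
interference as noise (TIN). It is natural to ask how much rate these two
restrictions cost.

A line of work shows that the cost is small. Ozarow and
Wyner~\cite{OzarowWyner1990} bounded the loss of PAM on the single-user
channel by adding a uniform dither to the input. Dytso, Tuninetti, and
Devroye~\cite{Dytso2016} generalized that bound and applied it to TIN on
the interference channel. For the GBC, Shieh and
Huang~\cite{ShiehHuang2016} obtained a constant gap with PAM and TIN, and
Qiu \emph{et al.}~\cite{Qiu2018} extended their scheme to lattice
partitions, with a gap that does not grow with the number of users. Both
works start from the linear deterministic model. Recently, Shao and
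Qiu~\cite{ShaoQiu2026} treated the two-user GBC directly and stated the
constant gap for the whole rate region.

The proof in~\cite{ShaoQiu2026} has several stages. A minimum distance
lemma is combined with the bound of~\cite{Dytso2016}. The resulting rates
are compared with the Gaussian rates at the \emph{same} power allocation,
for each user and in each of two regimes. The remaining parts of the
capacity boundary are reached by time sharing (TS), which calls for
estimates of the distance between neighboring operating points. The final
bounds are $2.960$ and $4.160$ bits, and the analysis of one TS segment
is left out for lack of space.

In this paper, we prove the same theorem in two short steps. First, we
add a uniform dither to the channel \emph{output}. The dither and the
strong user's signal together fill exactly one cell of the weak user's
constellation, so the interference adds no term to the rate bound.
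Second, we obtain the modulation orders by rounding the target rates,
without trying to match the Gaussian power allocation. This covers every
point of the capacity region at once, with a gap below $1.18$ bits.

The ingredients have clear precedents. The signaling is that
of~\cite{ShiehHuang2016,ShaoQiu2026}. The use of a dither together with
the Gaussian entropy bound is due to~\cite{OzarowWyner1990}, and related
comparisons between evenly spaced and continuous uniform inputs appear in
the work of Zhang and Chaaban~\cite{ZhangChaaban2022} on the
peak-constrained GBC. Modulation orders of the form
$\lfloor\sqrt{1+\SNR}\rfloor$, and the observation that varying the order
can replace TS, are found in~\cite{Dytso2016}. Our contribution is the
short argument that combines them, and the constant it gives.

\emph{Notations}: Sans serif capitals denote random variables. Logarithms
are to base $2$, $h(\cdot)$ is differential entropy, and
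$[x]^+=\max\{x,0\}$.

\section{System Model}
\label{sec:model}

In each use of the real scalar GBC, user $k\in\{1,2\}$ observes
\begin{equation}
\msf{Y}_k=h_k\msf{X}+\msf{Z}_k,
\label{eq:channel}
\end{equation}
where the noise $\msf{Z}_k\sim\mathcal{N}(0,1)$ is independent of the
input and across time. A transmitted block of length $n$ must satisfy
$\frac1n\mathbb{E}\|\boldsymbol{x}\|^2\le P$. We write $\SNR_k=Ph_k^2$
and assume $\SNR_1\ge\SNR_2>0$.

By~\cite{Cover1972,Bergmans1974}, the capacity region $\mathcal{C}$
consists of the nonnegative pairs $(R_1,R_2)$ such that, for some
$\beta\in[0,1]$,
\begin{equation}
4^{R_1}\le 1+\beta\,\SNR_1,\qquad
4^{R_2}\le\frac{1+\SNR_2}{1+\beta\,\SNR_2}.
\label{eq:capacity}
\end{equation}

\section{The Scheme and the Main Result}

We recall the scheme of~\cite{ShaoQiu2026} and then state the theorem.

\subsection{PAM Signaling}

Let $M_1,M_2$ be positive integers and $M=M_1M_2$. Let
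$\msf{A}_1,\msf{A}_2$ be independent, with $\msf{A}_k$ uniform on
$\{0,\dots,M_k-1\}$. The normalized PAM symbol of user $k$ is
\begin{equation}
\msf{X}_k=\sqrt{\tfrac{12}{M_k^2-1}}
\left(\msf{A}_k-\tfrac{M_k-1}{2}\right),
\end{equation}
with $\msf{X}_k=0$ if $M_k=1$. For a power allocation $\alpha\in[0,1]$,
the channel input is
$\msf{X}=\sqrt{P}(\sqrt{\alpha}\,\msf{X}_1+\sqrt{1-\alpha}\,\msf{X}_2)$.
Put $Q_1=M_1M_2$ and $Q_2=M_2$. We call $(M_1,M_2)$ \emph{admissible} if
\begin{equation}
Q_k\le N_k\triangleq\bigl\lceil\sqrt{\SNR_k}\,\bigr\rceil,
\qquad k\in\{1,2\}.
\label{eq:admissible}
\end{equation}

The gap analysis uses only the power allocation
\begin{equation}
\alpha^\ast\triangleq\frac{M_1^2-1}{M^2-1},
\end{equation}
which we take to be $0$ in the trivial case $M=1$. For $M\ge2$ we have
$1-\alpha^\ast=M_1^2(M_2^2-1)/(M^2-1)$, so $\alpha=\alpha^\ast$ gives
\begin{equation}
\msf{X}=d\left(\msf{A}_1+M_1\msf{A}_2-\tfrac{M-1}{2}\right),
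\qquad d=\sqrt{\tfrac{12P}{M^2-1}}.
\label{eq:digits}
\end{equation}
Thus $\msf{X}$ is an ordinary $M$-PAM symbol, with low digit $\msf{A}_1$
and high digit $\msf{A}_2$.

\subsection{Main Result}

The constant gap is defined in two forms in~\cite{ShaoQiu2026}. We
require both.

\begin{definition}
\label{def:gap}
A region $\mathcal{R}\subseteq\mathcal{C}$ is \emph{within a gap
$\Delta$} of $\mathcal{C}$ if
\begin{enumerate}
\item[(i)] $([R_1-\Delta]^+,[R_2-\Delta]^+)\in\mathcal{R}$ whenever
$(R_1,R_2)\in\mathcal{C}$;
\item[(ii)] $(R_1+\Delta,R_2+\Delta)\notin\mathcal{C}$ whenever
$(R_1,R_2)$ is a boundary point of $\mathcal{R}$ relative to the
nonnegative quadrant.
\end{enumerate}
\end{definition}

Let $\mathcal{B}(M_1,M_2,\alpha)$ be the rectangle of pairs with
$0\le R_k\le I(\msf{X}_k;\msf{Y}_k)$ for $k\in\{1,2\}$. The next result
is Theorem~1 of~\cite{ShaoQiu2026}, with an explicit constant and an
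explicit choice of parameters.

\begin{theorem}
\label{thm:main}
For the GBC of Section~\ref{sec:model}, let
\begin{subequations}
\begin{align}
\mathcal{R}&\triangleq\mathcal{R}_{\mathrm{TS}}\cup
\bigcup_{M_1,M_2}\ \bigcup_{\alpha\in[0,\alpha^\ast]}
\mathcal{B}(M_1,M_2,\alpha),\\
\mathcal{R}_{\mathrm{TS}}&\triangleq\mathrm{co}\Biggl(
\bigcup_{M_1,M_2}\ \bigcup_{\alpha\in\{\alpha^\ast,1\}}
\mathcal{B}(M_1,M_2,\alpha)\Biggr),
\end{align}
\end{subequations}
where $(M_1,M_2)$ ranges over the admissible pairs and $\mathrm{co}$ is
the closed convex hull. Then $\mathcal{R}$ is achievable with PAM and TIN
decoding, and it is within a gap
\begin{equation}
\Delta=\tfrac12\log\tfrac{43\pi e}{72}<1.18
\label{eq:Delta}
\end{equation}
of $\mathcal{C}$. More precisely, for every $(R_1,R_2)\in\mathcal{C}$,
the orders $M_k=\lfloor2^{R_k}\rfloor$ are admissible, and with
$\alpha=\alpha^\ast$ they give
\begin{equation}
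I(\msf{X}_k;\msf{Y}_k)>R_k-\Delta,\qquad k\in\{1,2\}.
\label{eq:goal}
\end{equation}
\end{theorem}

\begin{remark}
By~\eqref{eq:goal}, the finitely many rectangles
$\mathcal{B}(M_1,M_2,\alpha^\ast)$ already achieve the gap. TS and the
allocations $\alpha<\alpha^\ast$ can enlarge the region, but the gap does
not rely on them.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The achievability of $\mathcal{R}$ is the usual random coding argument,
recalled in Appendix~A. For the gap we use the data processing
inequality, the fact that conditioning does not increase entropy, and the
bound $h(\msf{W})\le\frac12\log(2\pi e\operatorname{Var}\msf{W})$;
see~\cite{CoverThomas2006}.

\subsection{Achievable Rate Analysis}
\label{sec:rate}

Let $M\ge2$ and $\alpha=\alpha^\ast$. Take $\msf{U}$ uniform on $[0,1)$
and independent of everything else. Then $\msf{U}+\msf{A}_1$ is uniform
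on $[0,M_1)$, and $\msf{U}+\msf{A}_1+M_1\msf{A}_2$ is uniform on $[0,M)$.
Rescale the output and add $\msf{U}$. By~\eqref{eq:digits}, the result is
\begin{equation}
\begin{split}
\msf{V}_k&\triangleq\frac{\msf{Y}_k}{h_kd}+\frac{M-1}{2}+\msf{U}\\
&=\msf{U}+\msf{A}_1+M_1\msf{A}_2+\msf{G}_k,
\end{split}
\label{eq:V}
\end{equation}
where $\msf{G}_k=\msf{Z}_k/(h_kd)$ has variance at most
$M^2/(12\,\SNR_k)$. Since
$h(\msf{V}_k)\ge h(\msf{V}_k|\msf{G}_k)=\log M$, data processing gives
\begin{equation}
I(\msf{X}_k;\msf{Y}_k)\ge I(\msf{A}_k;\msf{V}_k)
\ge\log M-h(\msf{V}_k|\msf{A}_k).
\label{eq:dp}
\end{equation}
We bound the last term through variances, recalling that a uniform
variable on $[0,L)$ has variance $L^2/12$.

\subsubsection{User 1}
The digit $\msf{A}_2$ takes $M_2$ values, so
\begin{align}
h(\msf{V}_1|\msf{A}_1)
&=I(\msf{A}_2;\msf{V}_1|\msf{A}_1)+h(\msf{U}+\msf{G}_1)\notag\\
&\le\log M_2+\tfrac12\log\Bigl[\tfrac{\pi e}{6}
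\Bigl(1+\tfrac{M^2}{\SNR_1}\Bigr)\Bigr].
\label{eq:user1}
\end{align}

\subsubsection{User 2}
The sum $\msf{U}+\msf{A}_1$ has variance $M_1^2/12$, so
\begin{align}
h(\msf{V}_2|\msf{A}_2)
&=h(\msf{U}+\msf{A}_1+\msf{G}_2)\notag\\
&\le\log M_1+\tfrac12\log\Bigl[\tfrac{\pi e}{6}
\Bigl(1+\tfrac{M_2^2}{\SNR_2}\Bigr)\Bigr].
\label{eq:user2}
\end{align}

Substituting into~\eqref{eq:dp}, we obtain for both users
\begin{equation}
I(\msf{X}_k;\msf{Y}_k)\ge\log M_k-\tfrac12\log\Bigl[\tfrac{\pi e}{6}
\Bigl(1+\tfrac{Q_k^2}{\SNR_k}\Bigr)\Bigr].
\label{eq:rate}
\end{equation}

\subsection{Gap Analysis}
\label{sec:gap}

Fix $(R_1,R_2)\in\mathcal{C}$. From~\eqref{eq:capacity} we need only
\begin{equation}
4^{R_1+R_2}\le1+\SNR_1,\qquad 4^{R_2}\le1+\SNR_2,
\label{eq:outer}
\end{equation}
where the first bound holds because $(1+s)/(1+\beta s)$ is nondecreasing
in $s\ge0$. Set $M_k=\lfloor2^{R_k}\rfloor$ and
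$\rho_k=2^{R_k}/M_k\ge1$. Since $\rho_1Q_1\le2^{R_1+R_2}$ and
$\rho_2Q_2=2^{R_2}$, \eqref{eq:outer} gives
\begin{equation}
\rho_k^2Q_k^2\le1+\SNR_k.
\label{eq:key}
\end{equation}
In particular $Q_k^2\le1+N_k^2<(N_k+1)^2$, so $(M_1,M_2)$ is admissible.

If $M_k=1$, then $R_k<1<\Delta$ and~\eqref{eq:goal} is immediate. If
$M_k\ge2$, then $\rho_k<3/2$, and~\eqref{eq:key} forces $\SNR_k\ge3$.
Hence, by~\eqref{eq:rate} and~\eqref{eq:key},
\begin{align}
R_k-I(\msf{X}_k;\msf{Y}_k)
&\le\tfrac12\log\Bigl[\tfrac{\pi e}{6}
\Bigl(\rho_k^2+\tfrac{\rho_k^2Q_k^2}{\SNR_k}\Bigr)\Bigr]\notag\\
&<\tfrac12\log\Bigl[\tfrac{\pi e}{6}
\Bigl(\tfrac94+\tfrac43\Bigr)\Bigr]=\Delta.
\label{eq:final}
\end{align}

This proves~\eqref{eq:goal}, and with it part~(i) of
Definition~\ref{def:gap}. For part~(ii), suppose that $R_1,R_2\ge0$ and
$(R_1+\Delta,R_2+\Delta)\in\mathcal{C}$. Applied to this pair,
\eqref{eq:goal} gives a rectangle in $\mathcal{R}$ whose upper corner
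strictly exceeds $(R_1,R_2)$ in both coordinates. So $(R_1,R_2)$ is not a
boundary point.\hfill$\blacksquare$

\begin{remark}
When the Ozarow--Wyner bound is applied to the weak user as
in~\cite{ShaoQiu2026}, it is charged for the variance of a dither that
fills one cell and, separately, for the variance of the interference.
In~\eqref{eq:user2} the interference $\msf{A}_1$ is part of the
cell-filling variable $\msf{U}+\msf{A}_1$, so only one such term appears.
\end{remark}

\begin{example}
Let $\SNR_1$ and $\SNR_2$ be $22$ and $12$~dB. The capacity boundary
point with $\beta=0.1$ is $(R_1,R_2)\approx(2.04,1.35)$. Rounding gives
$(M_1,M_2)=(4,2)$, so the transmitter sends $8$-PAM, and~\eqref{eq:rate}
guarantees the rates $(1.50,0.58)$. The allocation $\alpha^\ast=5/21$ is
more than twice $\beta$; the proof never compares the two.
\end{example}

\section{Conclusion}

PAM with TIN decoding comes within $1.18$ bits per user of every point in
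the capacity region of the real scalar GBC, without time sharing. The
proof consists of the rate bound~\eqref{eq:rate} and one rounding step.
Appendix~B shows that both carry over to any number of users. We do not
claim that the constant is the best possible.

\section*{Appendix A}

We recall why $\mathcal{R}$ is achievable. Fix $(M_1,M_2,\alpha)$ and
draw two independent codebooks, the entries of codebook $k$ being
independent copies of $\msf{X}_k$. Over this ensemble, the transmitted
codeword of user $k$ and its received block form $n$ independent copies
of $(\msf{X}_k,\msf{Y}_k)$, and the other codewords of user $k$ are
independent of that block. A joint typicality decoder that knows only
codebook $k$ therefore has vanishing error probability if
$R_k<I(\msf{X}_k;\msf{Y}_k)$, exactly as in the single-user coding
theorem~\cite{CoverThomas2006}. A user of rate zero needs no decoder.

The power of the code, averaged over the messages, has mean at most $P$
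and variance $O(1/n)$ over the ensemble. Hence some sequence of codebook
pairs has vanishing error probabilities and power at most $P+o(1)$.
Appending $o(n)$ idle channel uses meets the power constraint without
changing the limiting rates. Taking closures gives every rectangle
$\mathcal{B}(M_1,M_2,\alpha)$, and time sharing gives
$\mathcal{R}_{\mathrm{TS}}$.

\section*{Appendix B}

This appendix is not needed for Theorem~\ref{thm:main}.
Consider~\eqref{eq:channel} with $K$ users and
$\SNR_1\ge\dots\ge\SNR_K>0$. The capacity region~\cite{Bergmans1974}
consists of the nonnegative tuples such that, for some
$0=\beta_0\le\beta_1\le\dots\le\beta_K=1$,
\begin{equation}
4^{R_i}\le\frac{1+\beta_i\,\SNR_i}{1+\beta_{i-1}\,\SNR_i},
\qquad i=1,\dots,K.
\label{eq:capK}
\end{equation}
Given such a tuple, put $M_i=\lfloor2^{R_i}\rfloor$,
$L_i=\prod_{j<i}M_j$, $Q_i=\prod_{j\ge i}M_j$, and $M=L_iQ_i$. With
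independent digits $\msf{A}_i$ uniform on $\{0,\dots,M_i-1\}$ and $d$ as
in~\eqref{eq:digits}, transmit the $M$-PAM symbol
\begin{equation}
\msf{X}=d\Bigl(\sum\nolimits_{i=1}^K L_i\msf{A}_i-\tfrac{M-1}{2}\Bigr),
\end{equation}
or $\msf{X}=0$ if $M=1$. As in Appendix~A, TIN decoding achieves the
rates $I(\msf{A}_k;\msf{Y}_k)$.

\begin{theorem}
For every $K$ and every tuple in the capacity region~\eqref{eq:capK},
this input satisfies $I(\msf{A}_k;\msf{Y}_k)>R_k-\Delta$ for all $k$,
with $\Delta$ as in~\eqref{eq:Delta}.
\end{theorem}

\begin{IEEEproof}
As before, we may assume $M_k\ge2$. Define $\msf{V}_k$ by the first line
of~\eqref{eq:V}, so that $h(\msf{V}_k)\ge\log M$. The digits
$(\msf{A}_i)_{i>k}$ together take $Q_k/M_k$ values, and
$\msf{U}+\sum_{i<k}L_i\msf{A}_i$ is uniform on $[0,L_k)$. Conditioning on
the former as in~\eqref{eq:user1}, and using the variance of the latter
as in~\eqref{eq:user2}, we get
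\begin{equation*}
h(\msf{V}_k|\msf{A}_k)\le\log\tfrac{Q_k}{M_k}+\log L_k
+\tfrac12\log\Bigl[\tfrac{\pi e}{6}
\Bigl(1+\tfrac{Q_k^2}{\SNR_k}\Bigr)\Bigr].
\end{equation*}
Thus $I(\msf{A}_k;\msf{Y}_k)$ obeys the bound~\eqref{eq:rate}. For
$i\ge k$, the right side of~\eqref{eq:capK} does not decrease when
$\SNR_i$ is replaced by $\SNR_k$. The product over $i\ge k$ then
telescopes and gives $\prod_{i\ge k}4^{R_i}\le1+\SNR_k$. This
implies~\eqref{eq:key} with $\rho_k=2^{R_k}/M_k$, and~\eqref{eq:final}
follows unchanged.
\end{IEEEproof}

\end{document}
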